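\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Online Local Learning Is Harder than\\ Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to compete with exponentially many labelings is to relax them to a
tractable convex set, and then to find a regularizer that serves as an entropy on
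that set. Christiano showed that the log determinant does this optimally for the
basic semidefinite relaxation with a constant number of labels. We show that the
second step can be intractable even when the first has succeeded.

Specifically, we take the same relaxation, with $n$ items and three labels, and
forbid some pairs of labels. The resulting semidefinite program can be learned
online in $d\le n^{1-\Omega(1)}$ rounds, and on i.i.d.\ data this only requires
solving it. Yet if one-way functions exist, every efficient online learner needs
nearly $\sqrt{dn}$ rounds. For payoffs on single items this matches follow the
perturbed leader, so an explicit semidefinite description can be worth essentially
no more than an optimization oracle. The assumption is necessary, and a
subexponential version of it gives an almost polynomial gap for linear programs.
The main tool is an encoding of arbitrary circuits in which a pseudodistribution
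that is nearly certain about the input must be nearly certain about every wire.
\end{abstract}

\section{Introduction}

A learner who predicts interactions between items often knows something about
their labels in advance. It may know:
\begin{itemize}
\item that two records describe the same person,
\item that a document filed under one topic is also filed under a broader one,
\item that some labels are computed from others by a circuit.
\end{itemize}
Such knowledge ought to speed up learning. Using it exactly is intractable, but it
is easy to add to a convex relaxation, and it may make the relaxation much smaller.
One would hope to learn as quickly as the size of the relaxation allows.

Without side constraints, and with a constant number of labels, Christiano's
algorithm \cite{christiano} achieves this. That paper identifies the choice of an
entropy for the relaxation as the central step, and asks how far the approach
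extends to richer models. We show that the right entropy need not be efficiently
usable, and that no other algorithm can make up for it. This happens on a face of
the very same semidefinite program.

\subsection{Constrained Prediction Problems}

\subsubsection{The model}

There are $n$ items and $k$ labels. In round $t$ of \emph{2-local prediction}
\cite{christiano}:
\begin{enumerate}
\item Nature names two items $i_t,j_t$.
\item The learner chooses a distribution over pairs of labels.
\item Nature reveals $c_t:[k]^2\to[-1,1]$, and the learner earns the expectation of $c_t$.
\end{enumerate}
The payoffs are \emph{1-local} if each $c_t$ depends only on the label of $i_t$.

In a \emph{constrained} problem the learner is also given a list $\F$ of forbidden
pairs $\{(i,a),(j,b)\}$. A labeling $\ell$ is \emph{legal} if no forbidden pair has
$\ell(i)=a$ and $\ell(j)=b$. We always include in $\F$ the pairs that give one item
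two different labels. Write $\OPT(T)$ for the largest payoff of a legal labeling
over $T$ rounds. A strategy is \emph{efficient} if it runs in randomized time
$\poly(n,T)$. Its predictions need not respect $\F$.

Let $\LP(\F)$ be the set of symmetric nonnegative matrices $A$, indexed by pairs
$(i,a)$, which vanish on $\F$ and satisfy
\[
\sum_{a,b}A_{(i,a)(j,b)}=1,\qquad \sum_b A_{(i,a)(j,b)}=A_{(i,a)(i,a)}
\]
for all $i,j$ and, in the second equation, all $a$. We call these matrices
\emph{pseudodistributions}. The diagonal $\mu(A)$ lists the marginals of the items.
Let $\SDP(\F)$ be the set of positive semidefinite members of $\LP(\F)$. For these
the second equation is redundant, so $\SDP(\F)$ is exactly the face of the
relaxation in \cite{christiano} on which the forbidden entries vanish.

A pseudodistribution is a strategy: in round $t$ it plays its $(i_t,j_t)$ block.
The best payoffs of such strategies satisfy
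$\OPT(T)\le\OPT_{\SDP}(T)\le\OPT_{\LP}(T)$. Regret against one of these benchmarks
is the benchmark minus the learner's payoff. As usual we regard semidefinite
programs as tractable and ignore numerical precision in solving them. Our lower
bounds do not depend on this convention.

\subsubsection{Results}

\begin{theorem}\label{main}
Assume that one-way functions exist. There is a constant $c>0$ such that for every
$\epsilon>0$ there is a polynomial-time constructible sequence of constrained
problems, with $k=3$ and $n\to\infty$, and there are numbers
\[
d\le n^{1-c},\qquad T_0\ge n^{-\epsilon}\sqrt{dn},
\]
with the following properties.
\begin{enumerate}
\item[(a)] For every $T$, some strategy has regret $O(d^{0.1}T^{0.9})$ against
$\OPT_{\SDP}$. If the rounds are i.i.d., the same bound holds in expectation for
the strategy that plays the best member of $\SDP(\F)$ so far.
\item[(b)] For every $T$, some strategy has regret $O(\sqrt{dT})$ against
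$\OPT_{\SDP}$ when the payoffs are 1-local.
\item[(c)] For every efficiently computable horizon $T\le\poly(n)$, there is an
efficiently samplable sequence of $T$ rounds with 1-local payoffs on which every
efficient strategy has expected regret $\Omega(\min\{T,\sqrt{T_0T}\})$, even
against $\OPT$.
\end{enumerate}
\end{theorem}

Thus the average regret can be made small in $O(d)$ rounds, while an efficient
learner needs at least $\Omega(n^{c/2-\epsilon}d)$. The constant $c$ is small and
we do not optimize it. The dependence of (c) on $d$, $n$ and $T$, however, is
optimal up to the factor $n^{\epsilon/2}$. The matching upper bound is essentially
known \cite{kv,hhsy}.

\begin{proposition}\label{ftpl}
Let $k=O(1)$, and let $\C$ be a compact convex set of pseudodistributions. Suppose
that for 1-local payoffs and every $T$, regret $\sqrt{dT}$ against $\C$ is
achievable. Then follow the perturbed leader, with one linear optimization over
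$\C$ per round, has expected regret $O((dn)^{1/4}\sqrt T)$ on every fixed sequence
of 1-local payoffs.
\end{proposition}

The assumption in Theorem~\ref{main} cannot be weakened either. For small
$\epsilon$, parts (b) and (c) at $T=T_0$ imply the hypothesis of the following
standard consequence of \cite{il}.

\begin{proposition}\label{converse}
Suppose that on some efficiently samplable sequence of rounds, the best strategy
eventually beats each efficient strategy by at least $1$ in expected payoff. Then
one-way functions exist.
\end{proposition}

Both propositions are proved in the appendix.

\subsection{Examples}

\subsubsection{Duplicate items}

Split the items into $d$ groups, and forbid two items in a group from taking
different labels. Then $\SDP(\F)$ is a copy of the unconstrained relaxation on $d$
items. For $k=O(1)$, the algorithm of \cite{christiano} applied to one item from
each group has regret $O(\sqrt{dT})$. Here the constraints shrink the relaxation
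and an efficient learner gets the whole benefit.

\subsubsection{A pseudorandom generator}

Let the constraints describe a circuit that stretches a short seed to many
pseudorandom bits, and let nature ask for those bits in order. There are few legal
labelings, and no efficient learner can compete with them. But this example says
nothing about regularizers, because its relaxation is large. If $\SDP(\F)$ could
not fit truly random bits, its optimal value would break the generator.

To prove Theorem~\ref{main} we need the relaxation to follow a cryptographic
computation well enough to be small, without being able to predict it.

\subsection{Motivation}

Learning by relaxation has two steps. We look for a tractable convex set that
contains the labelings and is statistically small, and then we look for an
algorithm that competes with that set. In statistical learning the second step is
empirical risk minimization, so all the difficulty is in the first. In online
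learning the second step has been carried out case by case, with the von Neumann
entropy in \cite{hks} and the log determinant in \cite{christiano}.

A general method would turn every good relaxation into a good online learner, and
there are reasons to look for one. A nearly optimal regularizer always exists
\cite{sst,gsj}. Moreover, a semidefinite program offers much more than an
optimization oracle. It comes with an explicit barrier, a dual, and Gaussians that
match its moments. Theorem~\ref{main} shows that this structure is not enough.

\subsection{Relaxations and entropies}

We isolate the property of entropy that regularization uses, in its weakest
(1-local) form.

\begin{definition}
An \emph{entropy of range $R$} on a compact convex set $\C$ of pseudodistributions
is a continuous function $\reg:\C\to[0,R]$ such that for all $A,A'\in\C$ and
$\tau\in[0,1]$,
\[
\reg(\tau A+(1-\tau)A')\ge\tau\reg(A)+(1-\tau)\reg(A')
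+\tau(1-\tau)\|\mu(A)-\mu(A')\|_\infty^2 .
\]
It is \emph{tractable} if $\reg$ plus any given linear function can be maximized
over $\C$, to inverse polynomial accuracy, in polynomial time.
\end{definition}

For $k=O(1)$ and 1-local payoffs, follow the regularized leader with such an
entropy and learning rate $\zeta$ has regret at most
\begin{equation}\label{ftrl}
R/\zeta+O(\zeta T);
\end{equation}
see \cite{hazan}. A suitably scaled log determinant is a tractable entropy of range
$O(n)$ \cite{christiano}.

\begin{corollary}\label{noentropy}
For the problems of Theorem~\ref{main}, $\SDP(\F)$ has an entropy of range $O(d)$.
Every tractable entropy on $\SDP(\F)$, or on any other convex set of
pseudodistributions containing the legal labelings, has range $\Omega(T_0)$.
\end{corollary}

In particular, moving up a hierarchy of relaxations does not help. A slightly
smaller gap appears already for $\LP(\F)$, a polytope defined by $O(n^2)$ linear
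constraints with coefficients $0,\pm1$.

\begin{theorem}\label{lp}
Assume that subexponentially secure one-way functions exist. There is a
polynomial-time constructible sequence of constrained problems with $k=3$, and
there are numbers $d$ and $T_0\ge n^{\Omega(1/\log\log n)}d$, such that
Theorem~\ref{main}(b) holds against $\OPT_{\LP}$ and Theorem~\ref{main}(c) holds as
stated.
\end{theorem}

\subsection{Related work}

Local prediction was introduced in \cite{christiano}, following work of Hazan, Kale
and Shalev-Shwartz on matrix prediction \cite{hks}. Awasthi, Charikar, Lai and
Risteski \cite{aclr} improved the regret to $O(\sqrt{nkT})$ and showed that the
dependence on $k$ is nearly optimal if planted clique is hard. Their lower bound,
like that of \cite{dls} for sparse halfspaces, is of the kind in our second
example: under the same assumption, no tractable relaxation is small. Rakhlin and
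Sridharan \cite{rs} turn semidefinite hierarchies into online learners when future
side information can be sampled. In our instances it cannot.

Srebro, Sridharan and Tewari \cite{sst} proved that mirror descent is nearly
optimal with the right regularizer. Gatmiry, Schneider and Jegelka \cite{gsj}
compute an optimal regularizer in time exponential in the dimension. They show that
verifying strong convexity is hard, and leave open whether some method can avoid
this verification. Our results rule out an efficient general method of any kind,
even when the action set is given by an explicit linear or semidefinite program.

Several lower bounds are known for learners that see the hypotheses only through an
optimization oracle, including those of Hazan and Koren \cite{hk} and Wu \cite{wu}.
Haghtalab, Han, Shetty and Yang \cite{hhsy} obtain the rate $(dn)^{1/4}\sqrt T$ for
classes of VC dimension $d$ on $n$ points, with lower bounds for particular
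algorithms and for small running times. These lower bounds do not apply to a
polynomial-time learner that can read a description of the relaxation.

The closest ancestor of our construction is Blum's separation of PAC learning from
mistake-bound learning \cite{blum}; see also \cite{bun}. We borrow his idea that
each example should reveal the earlier labels but not its own. His examples are
long strings from an exponentially large domain, and his learner is an arbitrary
algorithm. Here an example has $O(\log n)$ bits, and the learner's reasoning has to
be done by a fixed convex program.

For that purpose we use two classical tools, low-degree extensions \cite{bfls} and
expander walks \cite{aks}. Certifying the distance of a code for two independent
pseudodistributions is an idea from sum-of-squares list decoding \cite{ajqst,jst}.
Encoding each stage of a computation is familiar from fault tolerance
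\cite{spielman}. Hrube\v{s} \cite{hrubes} represents circuits by small linear
programs with a positive margin that may be tiny. Lemma~\ref{stable} supplies the
inverse polynomial margin that we need, using a semidefinite program.

\section{Our construction}

We use a chain of keys $s_B\to s_{B-1}\to\dots\to s_0$, in which each key determines
the next. Nature works through it in the opposite direction. In phase $j$ it asks
for pseudorandom bits derived from $s_j$. These bits are stored at addresses given
by hashes of $s_{j-1}$, and all other addresses hold default values.

Consider an actual distribution over keys. If it is very uncertain about $s_{j-1}$,
then each address of phase $j$ is rarely used, and the marginals there are close to
the defaults. If it is certain about $s_j$, those marginals have a short
description. The only expensive case is certainty about $s_{j-1}$ but not $s_j$, and
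this can happen just once along the chain. Most of our work goes into making this
argument valid for pseudodistributions.

\subsection{From variables to items}\label{encoding}

A \emph{system} consists of variables, constraints on at most three variables each,
and a family of sets of variables called \emph{clusters}. Each variable $X$ has an
alphabet $\{0,\dots,q_X-1\}$ with $q_X\ge2$. Each cluster has a distinguished binary
variable. An assignment to a set of variables is \emph{consistent} if it satisfies
all constraints whose variables lie in that set.

We turn a system into a constrained problem with three labels. Let $r$ be an
absolute constant, fixed below. The \emph{bits} of $X$ are the indicators
$[X\ge\sigma]$ for $1\le\sigma<q_X$. A \emph{window} is an $(r+1)$-tuple of bits
from one cluster, starting with its distinguished variable. An \emph{item} is a
cluster, a window in it, and a map $\{0,1\}^{r+1}\to\{0,1,2\}$. So each pair $(i,a)$
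names an event $E_{i,a}$, namely that the map takes the value $a$. We forbid
$\{(i,a),(j,b)\}$ unless some consistent assignment to the variables of the two
windows satisfies both events.

This takes time polynomial in the size of the system and its alphabets. Every
assignment that satisfies all the constraints gives a legal labeling.

\begin{lemma}\label{windows}
Let $A\in\LP(\F)$. Each window carries a probability distribution on bit patterns
such that $\mu(A)_{i,a}=\Pr[E_{i,a}]$. These distributions agree on common bits and
are supported on patterns of consistent assignments.

If $A\in\SDP(\F)$ is the Gram matrix of vectors $\vv_{i,a}$, then
$\vv_{i,a}=\vv(E_{i,a})$ depends only on the event, and
$\langle\vv(E),\vv(E')\rangle=\Pr[E\cap E']$ for events in a common window.
\end{lemma}

\begin{proof}
Suppose that $E_{i,a}$ and $E_{j,b}$ hold for the same consistent assignments. In
block $(i,j)$, every other entry of row $a$ and column $b$ is forbidden. Hence
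$\mu_{i,a}=A_{(i,a)(j,b)}=\mu_{j,b}$, and in the semidefinite case
$\|\vv_{i,a}-\vv_{j,b}\|^2=0$. So $\Pr[E]$ and $\vv(E)$ are well defined. Both vanish
if no consistent assignment satisfies $E$, since the diagonal entry is then
forbidden.

The three marginals of an item sum to $1$. Its three vectors sum to a unit vector
that is the same for all items, because every block sums to $1$. If $E_1,E_2,E_3$
partition the patterns of a window, compare the items with events $(E_1,E_2,E_3)$
and $(E_1\cup E_2,\emptyset,E_3)$. This shows that $\Pr$ and $\vv$ are additive.
Disjoint events form a forbidden pair, so their vectors are orthogonal, and the
last formula follows.
\end{proof}

A \emph{monomial} is a product of bits of distinct variables. The monomials form a
basis for the real functions of the variables of a cluster. For a monomial $f$ in at
most $r/2$ variables, put $\pE f=\Pr[f=1]$ and $\vv(f)=\vv(\{f=1\})$, and extend
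linearly. We have two properties.
\begin{enumerate}
\item[(P1)] On functions of any fixed set of at most $r/2$ variables of a cluster,
$\pE$ is the expectation under a distribution on consistent assignments.
\item[(P2)] If $A\in\SDP(\F)$, then $\pE[fg]=\langle\vv(f),\vv(g)\rangle$ whenever
$f$ and $g$ are sums of functions of at most $r/4$ variables of the cluster.
\end{enumerate}
For (P1), write $[X=\sigma]=[X\ge\sigma]-[X\ge\sigma+1]$. The indicator of an
assignment is then a polynomial in at most $r$ bits, so its value under $\pE$ is the
probability of an event in one window. That probability is zero if the assignment is
inconsistent. For (P2), the product of two monomials is again a monomial, and we
apply Lemma~\ref{windows} in a window containing both.

We will reason about two copies $X,X'$ of the variables of a cluster. Write
\[
\delta(X)=[X\ne X'].
\]
A \emph{junta} is a function of both copies of a specified set of variables. Its
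\emph{arity} is the size of that set. Call it \emph{locally nonnegative}, or
\emph{locally zero}, if it is nonnegative, or zero, whenever both copies are
consistent. Write $f\equiv g$ if $g-f$ is a sum of locally zero juntas. Write
$f\preceq g$ if there is a \emph{certificate}
\[
g-f=\sum_t\phi_t\,p_t^2,
\]
where each $\phi_t$ is a locally nonnegative junta and each $p_t$ is a sum of juntas.
The certificate is \emph{linear} if every $p_t$ is $1$.

Adding inequalities, or scaling them by positive numbers, does not increase arities.
We may also multiply an inequality by a sum of squares or of nonnegative juntas, and
multiply an identity $f\equiv g$ by any sum of juntas. These operations do increase
arities, but we will only nest them a bounded number of times. So all juntas in this
paper have arity at most an absolute constant $r_0$. We fix $r=8r_0$.

\begin{lemma}\label{sound}
Let $A\in\SDP(\F)$. Let $\pE'$ be either $\pE$ or evaluation at a consistent
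assignment to the cluster. If $f\preceq g$, then
$(\pE\otimes\pE')f\le(\pE\otimes\pE')g$. For linear certificates this holds for all
$A\in\LP(\F)$.
\end{lemma}

\begin{proof}
By (P1), $\pE\otimes\pE'$ is nonnegative on locally nonnegative juntas and vanishes
on locally zero ones. This settles the linear case. In general write
$\phi_t=\psi^2+\phi'$, where $\psi$ is a junta and $\phi'$ is locally zero. Then
$\phi'p_t^2\equiv0$. Expand $\psi p_t=\sum_l f_l(X)g_l(X')$. By (P2), its square has
value $\|\sum_l\vv(f_l)\otimes\vv'(g_l)\|^2\ge0$. Here $\vv'=\vv$ if $\pE'=\pE$, and
otherwise $\vv'(g)$ is the scalar $\pE'g$.
\end{proof}

\subsection{Fingerprints and stable circuits}

To \emph{attach} variables to binary variables $z_1,\dots,z_N$ is to add new
variables and constraints, together with an efficiently computable \emph{honest}
value of each new variable as a function of $z$. The honest values must satisfy the
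new constraints for every $z$. The \emph{size} of the attachment bounds the number of
variables and the sizes of their alphabets.

We need a hash family whose collision bound has a certificate. The proof is in the
appendix.

\begin{lemma}[Fingerprints]\label{fingerprint}
Let $N\ge2$ and $0<\eta\le1/2$. There is an attachment to $z_1,\dots,z_N$ of size
$\poly(N/\eta)$ containing variables $H_1,\dots,H_D$, each with
$Q=\lceil2/\eta\rceil$ values, with the following properties. Put
$\alpha=\frac1D\sum_\rho[H_\rho=H'_\rho]$. Then
\begin{align}
\alpha\,\delta(z_u)&\preceq\eta\,\delta(z_u)&&\text{for every }u,\label{f1}\\
\delta(X)&\preceq\Lambda\sum_u\delta(z_u)&&\text{for every new variable }X,\label{f2}
\end{align}
where $\Lambda=O(\log(1/\eta))$. The same holds with linear certificates if we allow
size $(N/\eta)^{O(\log N)}$ and $Q=\Theta(\eta^{-1}\log N)$.
\end{lemma}

Averaging \eqref{f2} over the $H_\rho$ gives
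$1-\alpha\preceq\Lambda\sum_u\delta(z_u)$.

Our first use of fingerprints is to control a computation. The constraint for a gate
$Z$ with inputs $X,Y$ gives $\delta(Z)\preceq\delta(X)+\delta(Y)$. Iterating this
loses a factor exponential in the depth of the circuit. We instead keep track of a
single quantity, which stands for the event that the two copies have differed
anywhere so far.

\begin{lemma}[Stable circuits]\label{stable}
Consider a circuit of fan-in two with inputs $z_1,\dots,z_N$, $N\ge2$, and $S$ wires
in all. There is an attachment of size $\poly(S)$ that contains a variable for each
gate, whose honest value is the value of that gate, such that
\[
\delta(X)\preceq O(S\log^2S)\sum_{u=1}^N\delta(z_u)\qquad\text{for every variable }X.
\]
The same holds with linear certificates if we allow size $S^{O(\log S)}$.
\end{lemma}

\begin{proof}
List the wires $z_1,\dots,z_S$ in topological order, impose the gate constraints, and
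write $\delta_u=\delta(z_u)$. For each $t=N,\dots,S$, attach a fingerprint to
$z_1,\dots,z_t$ with $\eta=S^{-3}$. Let $\alpha_t$ be its function $\alpha$, and let
$\Delta_t=1-\alpha_t$.

For $u\le t$, \eqref{f1} gives
$\delta_u=\alpha_t\delta_u+\Delta_t\delta_u\preceq\eta\delta_u+\Delta_t$. Hence
$\delta_u\preceq2\Delta_t$. By \eqref{f2} and the constraint for gate $t+1$, we have
$\Delta_{t+1}\preceq2\Lambda\sum_{u\le t}\delta_u$. Multiplying this by $\alpha_t$ and
using \eqref{f1} again,
\[
\Delta_{t+1}=\Delta_t\Delta_{t+1}+\alpha_t\Delta_{t+1}
\preceq\Delta_t+2\Lambda\eta\sum_{u\le t}\delta_u
\preceq(1+4\Lambda\eta S)\,\Delta_t .
\]
Each of these inequalities was derived directly from Lemma~\ref{fingerprint}, and
chaining them uses only addition and scaling. Since $(1+4\Lambda\eta S)^S=O(1)$,
every wire satisfies
\[
\delta_u\preceq2\Delta_S\preceq O(1)\,\Delta_N\preceq O(\log S)\sum_{u'\le N}\delta_{u'} .
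\]
The bound for the remaining variables follows from \eqref{f2}.
\end{proof}

\subsection{The instance}

One-way functions give a pseudorandom function family
$G_s:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with keys $s\in\{0,1\}^\lambda$
\cite{hill,ggm}. Let $B=\lambda^C$, where the constant $C$ is chosen at the end, and
let $\lambda$ be large. We write $\kappa$ for a factor $\lambda^{O(1)}$ whose exponent
does not depend on $C$. Its value may change from one occurrence to the next.

The first cluster is the \emph{core}. It contains the following variables, and any
binary one may be distinguished.
\begin{enumerate}
\item The bits of keys $s_0,\dots,s_B$. For each $j\ge1$, a stable circuit attached
to $s_j$ computes $s_{j-1}=G_{s_j}(0)$.
\item A fingerprint of each $s_j$ with $\eta=1/B$. Call its hashes
$H_{j,1},\dots,H_{j,D}$ and its function $\alpha_j$.
\item For each \emph{slot} $g=(j,\rho,b)\in[B]\times[D]\times[Q]$, binary variables
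constrained by
\[
z_{g,0}=[H_{j-1,\rho}=b],\qquad z_{g,u}=z_{g,0}\,s_{j,u},\qquad z_{g,u}\le z_{g,0}
\qquad(1\le u\le\lambda).
\]
\end{enumerate}
Let $M$ be the number of items of the core. There are at most $M$ slots.

For each slot $g=(j,\rho,b)$ and each $m\in[M]$ we add a cluster called a
\emph{gadget}. It consists of $z_g=(z_{g,0},\dots,z_{g,\lambda})$ and a stable circuit
attached to $z_g$. The circuit computes the first bit $Y_{g,m}$ of $G_s(\rho,m)$,
where $s=(z_{g,1},\dots,z_{g,\lambda})$ and the pairs $(\rho,m)$ are written as
distinct nonzero strings. The distinguished variable is $z_{g,0}$.

Let $\F$ be the constrained problem of this system. It contains no secret, and each
choice of $s_B$ gives a legal labeling. Each gadget has at most $\kappa$ items, so
\begin{equation}\label{size}
B^2DM\le n\le\kappa B^2DM .
\end{equation}
We set $T_0=BDM$.

\subsection{The relaxation is small}\label{small}

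Fix $A\in\SDP(\F)$. For each slot put $p_g=\pE z_{g,0}$ and
$x_{g,u}=\pE[z_{g,0}z_{g,u}]$. Define a key $\hat s_g$ by majority vote, so that
$\hat s_{g,u}=[x_{g,u}>p_g/2]$. The error of this guess is
\[
\xi_g=\sum_{u=1}^\lambda\pE\big[z_{g,0}\,[z_{g,u}\ne\hat s_{g,u}]\big]
=\sum_{u=1}^\lambda\min\{x_{g,u},\,p_g-x_{g,u}\}.
\]
The next lemma says that all $B$ phases together cost little more than one.

\begin{lemma}\label{telescoping}
$\sum_g\xi_g^2\le\kappa D$.
\end{lemma}

\begin{proof}
We have $\xi_g\le\lambda p_g$, and $p\min\{x,p-x\}\le2x(p-x)$ for $0\le x\le p$. So for
$g=(j,\rho,b)$,
\[
\xi_g^2\le\lambda\sum_u2x_{g,u}(p_g-x_{g,u})
=\lambda\sum_u(\pE\otimes\pE)\big[z_{g,0}\,z'_{g,0}\,\delta(s_{j,u})\big].
\]
For fixed $j$ we have $\sum_{\rho,b}z_{g,0}z'_{g,0}\equiv D\alpha_{j-1}$. By
Lemma~\ref{sound}, it therefore suffices to show that
$\sum_j\alpha_{j-1}\delta(s_{j,u})\preceq\kappa$ for each $u$.

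By \eqref{f1},
\begin{align*}
\alpha_{j-1}\,\delta(s_{j,u})
&\preceq\alpha_{j-1}(1-\alpha_j)+\alpha_j\,\delta(s_{j,u})\\
&\preceq(\alpha_{j-1}-\alpha_j)+\alpha_j(1-\alpha_{j-1})+\eta .
\end{align*}
The middle term is small because $s_j$ determines $s_{j-1}$. Indeed, \eqref{f2},
Lemma~\ref{stable} and \eqref{f1} give, in turn,
\[
\alpha_j(1-\alpha_{j-1})
\preceq\Lambda\,\alpha_j\sum_{u'}\delta(s_{j-1,u'})
\preceq\kappa\,\alpha_j\sum_{u'}\delta(s_{j,u'})
\preceq\kappa\eta .
\]
Summing over $j$ gives $\alpha_0-\alpha_B+\kappa B\eta\preceq\kappa$.
\end{proof}

Next, the $M$ gadgets of a slot are all described by the single key $\hat s_g$.

\begin{lemma}\label{rounding}
Let $E$ be an event in a window of a gadget of slot $g$. There is an event $\hat E$,
depending only on the bit $z_{g,0}$, with $\Pr[E\triangle\hat E]\le\kappa\xi_g$. The
choice of $\hat E$ depends on $A$ only through $\hat s_g$.
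\end{lemma}

\begin{proof}
Drop the subscript $g$. For a variable $X$ of the gadget, let $X^0$ and $X^1$ be its
honest values on the inputs $(0,\dots,0)$ and $(1,\hat s)$. Each input gives a
consistent assignment to the gadget.

Multiply the inequality of Lemma~\ref{stable} by $z_0$, and apply Lemma~\ref{sound}
with the second of these assignments. Then do the same with $1-z_0$ and the first.
We obtain
\[
\pE\big[z_0\,[X\ne X^1]\big]\le\kappa\xi,\qquad
\pE\big[(1-z_0)[X\ne X^0]\big]\le\kappa\sum_{u=0}^\lambda\pE[(1-z_0)z_u]=0 .
\]
So each bit of $X$ differs from the corresponding bit of $X^{z_0}$ with probability at
most $\kappa\xi$.

Let $\pi^0,\pi^1$ be the two honest patterns of the window. The window contains $z_0$,
so a union bound shows that its pattern is $\pi^{z_0}$ except with probability
$r\kappa\xi$. Take $\hat E$ to be the event that $\pi^{z_0}\in E$.
\end{proof}

\begin{lemma}\label{nets}
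There is $d=\kappa DM$ with the following properties.
\begin{enumerate}
\item[(i)] There is a set $V\subseteq[0,1]^{3n}$ with $\ln|V|\le d$ such that for every
$A\in\SDP(\F)$, the vector $\mu(A)$ is within Euclidean distance $\sqrt d$ of $V$.
\item[(ii)] For $0<\theta\le1/2$, $\SDP(\F)$ has an entrywise $O(\theta)$-net with at
most $\exp(d\theta^{-8})$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Record each $\hat s_g$, and each $p_g$ rounded to a multiple of $1/M$. There are at
most $M$ slots, so this takes $\kappa M$ bits. Each possible record gives a member of
$V$, as follows. Its core coordinates are $0$. Its coordinate for a gadget event $E$ is
$\Pr[\hat E]\in\{0,p_g,1-p_g,1\}$, computed with the rounded $p_g$. By
Lemmas~\ref{telescoping} and~\ref{rounding}, the squared distance from $\mu(A)$ is at
most
\[
3M+\kappa M\sum_g(\kappa\xi_g+1/M)^2\le\kappa DM .
\]

(ii) Call a slot \emph{bad} if the bound $\kappa\xi_g$ in Lemma~\ref{rounding} exceeds
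$\theta^2$. By Lemma~\ref{telescoping} there are at most $\kappa D\theta^{-4}$ bad
slots. Call $\vv_{i,a}$ an \emph{anchor} if $i$ belongs to the core or to a gadget of a
bad slot. There are at most $\kappa DM\theta^{-4}$ anchors.

Every other vector $\vv(E)$ is within $\theta$ of the anchor $\vv(\hat E)$, because
$\|\vv(E)-\vv(\hat E)\|^2=\Pr[E\triangle\hat E]$. All the vectors have norm at most $1$.
So $A$ is determined to within $2\theta$ by the keys $\hat s_g$, the set of bad slots,
and the Gram matrix of the anchors. The first two take $\kappa M$ bits.

By the Johnson--Lindenstrauss lemma \cite{jl}, that Gram matrix is entrywise within
$\theta$ of the Gram matrix of vectors of norm at most $2$ in dimension
$O(\theta^{-2}\log n)$. Rounding these to a $\theta$-net of the ball takes
$O(\theta^{-2}\log n\log(1/\theta))$ bits per anchor. The total is at most
$\kappa DM\theta^{-8}$ bits. Choose one member of $\SDP(\F)$ for each description that
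occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
Multiplicative weights on the net of Lemma~\ref{nets}(ii) has regret
$O(\theta T+\theta^{-4}\sqrt{dT})$. Take $\theta=(d/T)^{0.1}$; if this exceeds $1/2$,
the claimed bound is trivial. For i.i.d.\ rounds, apply Hoeffding's inequality to the
same nets. After $t$ rounds, the expected largest difference over $\SDP(\F)$ between
average payoff and mean payoff is $O((d/t)^{0.1})$. Summing over $t$ completes (a).

For (b), let $\pi$ range over distributions on $V$, let $H(\pi)$ be the Shannon entropy
in nats, and set
\[
\reg(A)=2d+4\max\Big\{H(\pi)-\tfrac12\|w\|_2^2\ :\ \mu(A)=\sum_{v\in V}\pi_v\,v+w\Big\}.
\]
This is continuous, and $0\le\reg\le6d$ by Lemma~\ref{nets}(i). Let $(\pi,w)$ and
$(\pi',w')$ be optimal for $A$ and $A'$. Their mixture is feasible for
$\tau A+(1-\tau)A'$. Since $H$ is $1$-strongly concave in $\ell_1$, mixing gains at least
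\[
2\tau(1-\tau)\big(\|\pi-\pi'\|_1^2+\|w-w'\|_2^2\big)
\ge\tau(1-\tau)\|\mu(A)-\mu(A')\|_\infty^2 .
\]
So $\reg$ is an entropy of range $6d$, and (b) follows from \eqref{ftrl}.
\end{proof}

\subsection{Efficient learners are slow}\label{slow}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Nature draws $s_B$ uniformly and computes the honest assignment. Let $y_{j,\rho,m}$ be
the first bit of $G_{s_j}(\rho,m)$. Let $L$ be the largest odd integer that is at most
$\max\{1,T/T_0\}$.

In phase $j=1,\dots,B$, nature goes through all pairs $(\rho,m)$. For each it takes the
slot $g=(j,\rho,H_{j-1,\rho})$ and presents, $L$ times in a row, a fixed item whose label
is $Y_{g,m}$. The payoffs for labels $0,1,2$ are $\sigma,-\sigma,0$. The $L$ signs
$\sigma$ are uniform, conditioned on their majority being $(-1)^{y_{j,\rho,m}}$. The
sequence is truncated, or padded with zero payoffs, to length $T$.

In these slots the honest labeling has $Y_{g,m}=y_{j,\rho,m}$. So on each group of $L$
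rounds it earns the absolute value of a sum of $L$ random signs, which has mean
$\Omega(\sqrt L)$. Hence $\E\,\OPT(T)=\Omega(\min\{T,\sqrt{T_0T}\})$.

Now consider the payoff of an efficient learner in phase $j$. The earlier phases, and
the items presented in phase $j$, can be generated from $s_{j-1}$ and fresh coins. The
signs in phase $j$ need only the bits $y_{j,\rho,m}$ in addition. Replace
$G_{s_B},G_{s_{B-1}},\dots,G_{s_j}$, in that order, by independent random functions.
When each is replaced, its key is uniform, and the experiment up to the end of phase $j$
uses it only as an oracle. So each replacement changes the expected payoff negligibly.

After the last replacement the bits $y_{j,\rho,m}$ are uniform and independent of
$s_{j-1}$. The signs of phase $j$ are then uniform and independent, of each other and of
the items and earlier phases, so the expected payoff is zero. There are polynomially many
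phases and replacements, and a distinguisher can choose among them at random. The
learner's total expected payoff is therefore $o(1)$.
\end{proof}

\subsection{Choosing the parameters}

We may assume that $\epsilon\le1$. Fix one $\kappa\ge\lambda$ large enough for
\eqref{size} and Lemma~\ref{nets}, and also larger than the sizes of the stable circuits.
Choose $C$ so that $B^\epsilon\ge\kappa$. Then
\[
\sqrt{dn}\le\kappa BDM\le n^\epsilon T_0,\qquad n/d\ge B^2/\kappa\ge B .
\]
Since $B\ge\kappa$, the numbers $D$, $M$ and $n$ are at most $B^{1/c}$ for an absolute
constant $c>0$. So $d\le n^{1-c}$, which completes Theorem~\ref{main}.

\begin{proof}[Proof of Corollary~\ref{noentropy}]
We constructed an entropy of range $6d$ above. Given a tractable entropy of range $R$,
follow the regularized leader is efficient, since by strong concavity an approximate
maximizer has nearly the same marginals as an exact one. Compare \eqref{ftrl} with
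Theorem~\ref{main}(c) at $T=T_0$. For a small constant $\zeta$ this gives
$R=\Omega(T_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lp}]
The assumption gives $0<\gamma<1$ and a family $G$ against which time
$2^{\lambda^\gamma}$ achieves advantage at most $2^{-\lambda^\gamma}$. Take
$B=2^{\lceil\lambda^{\gamma/2}\rceil}$, and use the versions of Lemmas~\ref{fingerprint}
and~\ref{stable} with linear certificates. Now read $\kappa$ as
$\lambda^{O(\log\lambda)}=B^{o(1)}$.

The proofs of Lemmas~\ref{telescoping}, \ref{rounding} and~\ref{nets}(i) introduce no
squares into the certificates and use no Gram vectors. So they apply to $\LP(\F)$, and so
does the proof of part (b). We have $B\le n\le B^{O(\log\lambda)}$, so
$\poly(n)=2^{o(\lambda^\gamma)}$ and Section~\ref{slow} applies too. Finally
$\log\lambda=O(\log\log n)$, so $T_0/d=B/\kappa\ge n^{\Omega(1/\log\log n)}$.
\end{proof}

\section{Conclusion}

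\subsection{Further work}

\subsubsection{Smaller $d$}

Our instances have $d=n^{1-\Omega(1)}$. Proposition~\ref{ftpl} leaves room for a regret
gap of nearly $n^{1/4}$, which would need $d=n^{o(1)}$. Reaching it by our method seems to
require certified fingerprints with about $1/\eta$ seeds, and expander walks use
polynomially more. For linear programs we do not know whether the gap can be polynomial.
A version of Lemma~\ref{fingerprint} with polynomial size and linear certificates would
show that it can.

\subsubsection{$k=2$}

With two labels the constraints form a 2-CNF formula, and the additivity argument in
Lemma~\ref{windows} is not available. Efficient learners might be nearly optimal for every
such formula.

\subsubsection{Long horizons}

For general 2-local payoffs our upper bound grows like $T^{0.9}$, so the separation covers
only a polynomial range of horizons. We do not know whether it can persist for all
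polynomial horizons, as it does for 1-local payoffs.

\subsection{Discussion}

On the unconstrained relaxation, one function both measures the size of the set and can be
optimized over it. Our results show that these two properties can conflict after setting
some entries to zero. A good relaxation is then enough for statistical learning, but not
for online learning. Extensions of local learning to richer models will have to use
something about those models beyond the existence of a small semidefinite program.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{fingerprint}]
Put $K=N/\eta$, $h=1+\lceil\sqrt{\log_2K}\,\rceil$ and $J=\lceil\log_hK\rceil\le h^2$. Let
$q$ be the least power of $4$ with $q\ge h^6$. Then $q\le h^8$, both $q^J$ and $q^h$ are
$\poly(K)$, and $hJ/q\le h^{-3}$. Fix $u$ and write $\beta=\delta(z_u)$, so that
$\beta^2=\beta$.

\medskip\noindent\emph{Step 1: a code of large distance.}
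Take the complete $h$-ary tree of depth $J$. Place $z_1,\dots,z_N$, viewed in
$\mathbb F_q$, at distinct leaves. Fill the other leaves with a dummy variable constrained
to be $0$. For a leaf $\nu$, let $P_\nu$ be its variable. For a node $\nu$ of height
$i\ge1$ with children $\nu_0,\dots,\nu_{h-1}$, and for $x\in\mathbb F_q^{i-1}$ and
$y\in\mathbb F_q$, introduce variables
\[
U_\nu(x)=\big(P_{\nu_0}(x),\dots,P_{\nu_{h-1}}(x)\big),\qquad
P_\nu(x,y)=\sum_{t=0}^{h-1}y^tP_{\nu_t}(x).
\]
Each $P_{\nu_t}(x)$ and each $P_\nu(x,y)$ is a function of the single variable $U_\nu(x)$.
We impose these relations as constraints on two variables. Then
\begin{gather*}
\E_y\,\delta(P_\nu(x,y))\succeq(1-h/q)\,\delta(U_\nu(x))\succeq(1-h/q)\,\delta(P_{\nu_t}(x)),\\
\delta(P_\nu(x,y))\preceq\delta(U_\nu(x))\preceq\sum_t\delta(P_{\nu_t}(x)).
\end{gather*}
To see this, use $\equiv$ to replace each term by a function of the two copies of
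$U_\nu(x)$. The inequalities then hold pointwise, the first because a nonzero polynomial of
degree less than $h$ has fewer than $h$ roots. These certificates are linear.

Summing the second line down the tree shows that $\delta(X)\preceq\sum_{u'}\delta(z_{u'})$
for every variable so far. Let $P$ be the function at the root. Put $e_x=[P(x)=P'(x)]$ for
$x\in\mathbb F_q^J$, and $\bar e=\E_xe_x$. Following the first line from the root to $z_u$
gives $1-\bar e\succeq(1-hJ/q)\beta$. Multiplying by $\beta$,
\begin{equation}\label{base}
\beta\bar e\preceq(hJ/q)\,\beta .
\end{equation}

For the version with linear certificates we stop here. We take instead $h=2$,
$J=\lceil\log_2N\rceil$, and $q$ the least power of $2$ with $q\ge2J/\eta$. The hashes are
the $P(x)$.

\medskip\noindent\emph{Step 2: expander walks.}
Take a regular multigraph on $\mathbb F_q^J$ of degree $h^{O(1)}$, whose walk matrix $W$ has
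all nontrivial eigenvalues at most $h^{-3/2}$ in absolute value. Since $q^J$ is a square, a
power of the Gabber--Galil expander \cite{gg} will do. Let $L$ be least with
$h^{-L}\le\eta/2$.

For each walk $w=(x_1,\dots,x_j)$ with $j\le L$, introduce $X_w=(P(x_1),\dots,P(x_j))$. For
$j=1$ this is the variable $P(x_1)$. For $j>1$ we impose the constraint
$X_w=(P(x_1),X_{(x_2,\dots,x_j)})$. Since $h^L\le2h/\eta$, the number of walks and the
alphabet sizes are $\poly(K)$. The constraints give
$\delta(X_w)\preceq\sum_i\delta(P(x_i))$, which proves \eqref{f2} with $\Lambda=L$.

Let $f_j(x)$ be the average of $[X_w=X'_w]$ over walks with $j$ vertices that start at $x$.
This is a sum of juntas of arity one. The constraints give
\[
f_1(x)=e_x,\qquad f_{j+1}(x)\equiv e_x\,(Wf_j)(x),\qquad f_j(x)\equiv e_xf_j(x).
\]
Put $\Phi_j=\E_xf_j(x)^2$. Then
\[
\Phi_{j+1}\equiv\E_x\,e_x\,(Wf_j)(x)^2\preceq\E_x(Wf_j)(x)^2
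\preceq\big(\E_xf_j(x)\big)^2+h^{-3}\Phi_j .
\]
The last step holds because the difference is a positive semidefinite quadratic form in the
$f_j(x)$. Also
\[
\big(\E_xf_j(x)\big)^2\equiv\big(\E_xe_xf_j(x)\big)^2
=\bar e\,\Phi_j-\tfrac12\E_{x,y}\big(e_xf_j(y)-e_yf_j(x)\big)^2\preceq\bar e\,\Phi_j .
\]
Multiply these two displays by $\beta$, and multiply \eqref{base} by the sum of squares
$\Phi_j$. Together they give
\[
\beta\Phi_{j+1}\preceq2h^{-3}\beta\Phi_j\preceq h^{-2}\beta\Phi_j .
\]
The arity of this certificate does not depend on $j$. Since $\Phi_1=\bar e$, addition and
scaling now give $\beta\Phi_L\preceq\omega^2\beta$, where $\omega=h^{-L}\le\eta/2$. With
$\bar f=\E_xf_L(x)$, we conclude that
\[
\beta\bar f\preceq\beta\Big(\frac\omega2+\frac{\bar f^2}{2\omega}\Big)
\preceq\beta\Big(\frac\omega2+\frac{\Phi_L}{2\omega}\Big)\preceq\omega\beta .
\]

\medskip\noindent\emph{Step 3: reducing the alphabet.}
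Take a family of $\poly(K)$ maps $\varphi:\mathbb F_q^L\to[Q]$ under which any two distinct
points collide with probability at most $1/Q$ \cite{cw}. The hashes are
$H_{(w,\varphi)}=\varphi(X_w)$, for walks $w$ with $L$ vertices, each with its defining
constraint. They satisfy $\delta(H_{(w,\varphi)})\preceq\delta(X_w)$, so \eqref{f2} still
holds. Replacing each hash by a function of $X_w$ gives $\alpha\preceq\bar f+1/Q$. Hence
$\beta\alpha\preceq(\omega+1/Q)\beta\preceq\eta\beta$, which is \eqref{f1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ftpl}]
Put $\Psi(z)=\max_{A\in\C}\langle z,\mu(A)\rangle$. Suppose that in each round nature puts a
random sign on a random one of the $nk$ coordinates, and let $z_T$ be the sum of these
payoff vectors. Every strategy has expected payoff zero, so $\E\Psi(z_T)\le\sqrt{dT}$. Let
$T\to\infty$. By the central limit theorem, $\E\Psi(Z)\le\sqrt{dnk}$ for a standard Gaussian
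vector $Z$.

Now perturb the cumulative payoff by $\sigma Z$ and play the leader. By the be-the-leader
lemma \cite{kv}, a learner who could include the current payoff would have expected regret
at most $\sigma\E[\Psi(Z)+\Psi(-Z)]\le2\sigma\sqrt{dnk}$. Leaving out the current payoff
shifts the Gaussian by a vector of length at most $\sqrt k$. This changes its law by
$O(1/\sigma)$ in total variation, and so costs $O(1/\sigma)$ per round. Take
$\sigma=\sqrt T/(dn)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{converse}]
Let $f$ map the sampler's coins and a round number $t$ to everything the learner has seen
when it moves in round $t$. Suppose that one-way functions do not exist. By \cite{il}, for
every polynomial $p$ there is an efficient algorithm which, for infinitely many problem
sizes, samples a uniform preimage of a random value of $f$ with average total variation
error at most $1/p(n)$.

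In round $t$, draw $N=64k^2T^2$ preimages, average the payoff functions $c_t$ that they
produce, and play the best pair of labels for that average. Nature does not react to the
learner, so the optimal strategy maximizes the conditional mean of $c_t$ in each round. With
exact preimages we lose at most $2k/\sqrt N=1/(4T)$ per round against it, in expectation.
The sampling error costs at most $2NT/p(n)$ in total. For a large enough $p$ the total loss
is less than $1$ for infinitely many sizes, contrary to the hypothesis.
\end{proof}

\end{document}
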